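\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CVaR}{\mathrm{CVaR}_\alpha}
\newcommand{\Ch}{\hat{C}_\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\bar{b}}

\title{A Short Proof of the Performance Guarantees\\ for Iterated CVaR Sparse Sampling in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-time guarantees of Pariente and Indelman for policy evaluation and sparse sampling under the Iterated Conditional Value-at-Risk (ICVaR). A single short argument proves the upper and lower bounds for both algorithms. It rests on two facts: the error of an empirical CVaR is controlled by the errors of three ordinary sample means, and an empirical CVaR backup never enlarges a uniform error in its inputs. The only results quoted are the inequalities of Hoeffding and Bernstein for sample means. The bounds obtained imply the original ones for all parameter values and allow distributions with atoms. They also remove the factor $1/\alpha$ that the original analysis loses at each level of the tree, where $\alpha$ is the risk level, so the error is polynomial in the planning horizon.
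\end{abstract}

\section{Introduction}
An agent acting on incomplete information may need protection against rare and costly outcomes that an expected cost hides. Risk-averse Partially Observable Markov Decision Processes (POMDPs) model this need by replacing the expectation with a risk measure. A common choice is the Conditional Value at Risk (CVaR) \cite{ru}, and applying it at every step of the Bellman recursion gives the Iterated CVaR (ICVaR) \cite{hardy}.

Pariente and Indelman \cite{pi} adapted sparse sampling \cite{kmn} to this objective. Their main theorem \cite[Theorem~2]{pi} bounds the error of the estimated optimal value, and a companion result \cite[Theorem~1]{pi} treats a fixed policy. Their proof takes Brown's deviation inequalities for CVaR \cite{brown} as given. It passes errors up the tree through a perturbation lemma that costs a factor $1/\alpha$ per level, in four inductions that each track an error and a failure probability. Their later paper \cite{pi2} lists the resulting exponential growth as a drawback of ICVaR, and obtains polynomial bounds for a different objective. We know of no other proof of the ICVaR guarantees.

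Deviation bounds for the empirical CVaR have been derived in several ways since \cite{brown}. Wang and Gao \cite{wg} obtained the rate $1/\sqrt{\alpha n}$ for $n$ samples in both directions. Other arguments use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{tl}, with a worse dependence on $\alpha$, order statistics \cite{wks}, or a relative Bernstein inequality \cite{mansouri}. The closest to ours is that of Mhammedi, Guedj and Williamson \cite{mgw}, who reduce the problem to sample means by fixing the optimal weight in the dual representation of CVaR. We borrow that idea. Where they introduce an auxiliary estimator and prove a variational formula for it, we evaluate an affine function at the two ends of an interval.

For the search tree we return to the scheme of Kearns, Mansour and Ng \cite{kmn}, in which each node inherits at most the largest error of its children. This only requires a backup that is monotone and commutes with adding constants. These are two of the axioms of coherent risk \cite{artzner}, and their use is standard in risk-averse dynamic programming \cite{rusz}. For tabular ICVaR problems with a generative model, polynomial sample complexity is already known \cite{deng}.

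This paper makes two contributions. First, it gives one short proof of both theorems of \cite{pi}, including a proof of the CVaR concentration on which they depend. Second, the same proof shows that their exponential dependence on the horizon can be dropped without changing the algorithms.

\section{Preliminaries}
\subsection{Partially Observable Markov Decision Process}
Consider a POMDP with action space $A$, discount factor $\gamma\in(0,1]$, final time $T$ and state costs $c(x,a)\in[R_{\min},R_{\max}]$, and let $\Delta R\triangleq R_{\max}-R_{\min}$. As in \cite{pi}, the guarantees concern the associated particle belief MDP \cite{lim}. Its states are weighted particle sets $\bb=\{(x_j,\omega_j)\}_{j=1}^{N_p}$, and its cost is
\[
c(\bb,a)\triangleq\frac{\sum_j\omega_j\,c(x_j,a)}{\sum_j\omega_j}\in[R_{\min},R_{\max}].
\]
One simulated particle filter step produces a successor $\bb'\sim\tau(\cdot\mid\bb,a)$. Apart from the usual measurability of kernels, costs and policies, nothing is assumed about $\tau$.

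\subsection{Conditional Value at Risk}
Fix $\alpha\in(0,1]$. For a bounded random variable $Y$ and reals $y_1,\dots,y_n$, define
\begin{align}
\CVaR(Y)&\triangleq\inf_{w\in\mathbb{R}}\Bigl\{w+\frac1\alpha\E[(Y-w)^+]\Bigr\},\label{eq:cvar}\\
\Ch(\{y_i\})&\triangleq\inf_{w\in\mathbb{R}}\Bigl\{w+\frac1{n\alpha}\sum_{i=1}^n(y_i-w)^+\Bigr\}.\label{eq:emp}
\end{align}
Thus $\Ch$ is the CVaR of the empirical distribution.\footnote{This is definition (5) of \cite{pi}, which is the one used in its proofs. The order-statistic expression (6) printed there is not equivalent to it.} Three properties can be read off the definitions.
\begin{itemize}
\item[(P1)] Both quantities commute with increasing affine maps. To see this, apply the same map to $w$.
\item[(P2)] If all values lie in $[\ell,r]$, then the infimum is attained in $[\ell,r]$ and its value lies in $[\ell,r]$. Indeed, the objective is continuous, nonincreasing for $w\le\ell$, at least $w$ everywhere, and equal to $w$ for $w\ge r$.
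\item[(P3)] If $y_i\le y_i'+d$ for all $i$, then $\Ch(\{y_i\})\le\Ch(\{y_i'\})+d$, because $(y_i-(w+d))^+\le(y_i'-w)^+$. Likewise, $\min_i y_i\le\min_i y_i'+d$.
\end{itemize}

\section{Problem Formulation}
The ICVaR values of a policy $\pi$ are given by $V^\pi_{T+1}\triangleq0$ and, for $s\le T$,
\begin{equation}\label{eq:Q}
Q^\pi_s(\bb,a)\triangleq c(\bb,a)+\gamma\,\CVaR\bigl(V^\pi_{s+1}(\bb')\bigr),\qquad
V^\pi_s(\bb)\triangleq Q^\pi_s(\bb,\pi_s(\bb)),
\end{equation}
where $\bb'\sim\tau(\cdot\mid\bb,a)$. When $A$ is finite, the optimal values $Q^*_s$ and $V^*_s$ satisfy the same recursion with $V^*_s(\bb)\triangleq\min_{a\in A}Q^*_s(\bb,a)$. We omit the subscript $M_P$ and the argument $\alpha$ that these functions carry in \cite{pi}.

Fix a time $t<T$ and a particle belief $\bb_t$, and let $H\triangleq T-t$. The task is to bound the error at $\bb_t$ of the two estimators of \cite{pi}, which we now recall.

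\section{ICVaR Policy Evaluation}
Let $N_b\ge1$. Given a pair $(\bb,a)$ at time $s<T$, the estimator draws fresh independent successors $\bb^1,\dots,\bb^{N_b}$ from $\tau(\cdot\mid\bb,a)$, evaluates each recursively, and returns
\begin{equation}\label{eq:Qhat}
\hat Q^\pi_s(\bb,a)\triangleq c(\bb,a)+\gamma\,\Ch\bigl(\{\hat V^\pi_{s+1}(\bb^i)\}\bigr),\qquad
\hat V^\pi_s(\bb)\triangleq\hat Q^\pi_s(\bb,\pi_s(\bb)).
\end{equation}
At the final time the estimate is exact, $\hat Q^\pi_T=Q^\pi_T=c$, as in the proofs of \cite{pi}.\footnote{The pseudocode of \cite{pi} returns $0$ at time $T$. Our proof applies unchanged if the cost at time $T$ is dropped from both the value and the estimate. The two must follow the same convention, since otherwise a constant nonzero cost would give a nonzero error with $\Delta R=0$.}

\section{ICVaR Sparse Sampling}
Sparse sampling computes $\hat Q^*_s(\bb,a)$ by the same backup for every $a\in A$, and sets $\hat V^*_s(\bb)\triangleq\min_{a\in A}\hat Q^*_s(\bb,a)$.

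Each algorithm therefore builds a tree in which every belief node has $m$ action nodes, with $m=1$ for policy evaluation and $m=|A|$ for sparse sampling. The beliefs in the tree are random, but its shape is fixed. The number of action nodes at times $t,\dots,T-1$ is
\begin{equation}\label{eq:K}
K_m\triangleq m\sum_{k=0}^{H-1}(mN_b)^k,
\qquad\text{so that}\quad
K_m=\frac{m\bigl((mN_b)^{H}-1\bigr)}{mN_b-1}\quad\text{if }mN_b>1.
\end{equation}

\section{Performance Guarantees}
This section states the guarantees and compares them with those of \cite{pi}. Both use the horizon factor
\begin{equation}\label{eq:S}
S_t\triangleq\sum_{k=0}^{H-1}\gamma^k(H-k)\le\frac{H(H+1)}2 .
\end{equation}

\subsection{ICVaR Policy Evaluation Guarantees}
The first theorem places no restriction on the size of the action space.

\begin{theorem}\label{thm:eval}
For every policy $\pi$, action $a$, $\delta\in(0,1)$ and $N_b\ge1$,
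\begin{align}
P\Biggl(Q^\pi_t(\bb_t,a)-\hat Q^\pi_t(\bb_t,a)\le\gamma\,\Delta R\,S_t\sqrt{\frac{3\ln(2K_1/\delta)}{\alpha N_b}}\Biggr)&\ge1-\delta,\label{eq:e1}\\
P\Biggl(Q^\pi_t(\bb_t,a)-\hat Q^\pi_t(\bb_t,a)\ge-\frac{\gamma\,\Delta R\,S_t}{\alpha}\sqrt{\frac{\ln(K_1/\delta)}{2N_b}}\Biggr)&\ge1-\delta.\label{eq:e2}
\end{align}
\end{theorem}
\begin{proof}
Appendix~\ref{app} proves this together with Theorem~\ref{thm:ss}.
\end{proof}

\subsection{ICVaR Sparse Sampling Guarantees}
For the optimal value, only the node count changes.

\begin{theorem}\label{thm:ss}
Let $A$ be finite. For every $\delta\in(0,1)$ and $N_b\ge1$,
\begin{align}
P\Biggl(V^*_t(\bb_t)-\hat V^*_t(\bb_t)\le\gamma\,\Delta R\,S_t\sqrt{\frac{3\ln(2K_{|A|}/\delta)}{\alpha N_b}}\Biggr)&\ge1-\delta,\label{eq:s1}\\
P\Biggl(V^*_t(\bb_t)-\hat V^*_t(\bb_t)\ge-\frac{\gamma\,\Delta R\,S_t}{\alpha}\sqrt{\frac{\ln(K_{|A|}/\delta)}{2N_b}}\Biggr)&\ge1-\delta.\label{eq:s2}
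\end{align}
\end{theorem}
\begin{proof}[Proof sketch]
At each action node, consider the error that $\Ch$ would make if it were given the exact values of the sampled successors. Replacing $(y-w)^+$ in \eqref{eq:emp} by a lower bound that is affine in $w$ reduces this error to deviations of sample means. One union bound then controls all $K_{|A|}$ nodes. By (P3), the errors of successive levels at worst add up. The complete argument is in Appendix~\ref{app}.
\end{proof}

\subsection{Remarks}
\textbf{The original statements.} Theorems 1 and 2 of \cite{pi} assume $N_b>1$ and use the horizon factors
\[
T_{\alpha,t}\triangleq\sum_{k=0}^{H-1}\frac{H-k}{\alpha^k},\qquad
T'_{\alpha,t}\triangleq\sum_{k=0}^{H-1}\frac{H+1-k}{\alpha^k}.
\]
With $m=1$ and $m=|A|$ respectively, they assert the upper and lower bounds
\[
\gamma\,\Delta R\,T_{\alpha,t}\sqrt{\frac{5\ln(3K_m/\delta)}{\alpha N_b}}
\qquad\text{and}\qquad
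-\frac{\gamma\,\Delta R\,T'_{\alpha,t}}{\alpha}\sqrt{\frac{\ln(K_m/\delta)}{2N_b}}
\]
on the same errors, each with probability at least $1-\delta$. Since $S_t\le T_{\alpha,t}\le T'_{\alpha,t}$, these follow from \eqref{eq:e1}--\eqref{eq:s2}. For example, at $\alpha=0.1$ and $H=10$ we have $S_t\le55$, while $T_{\alpha,t}>10^9$.

\medskip\noindent
\textbf{Special cases.} For $N_b=1$, the appendix of \cite{pi} states the same bounds with $Hm^H$ in place of $K_m$. These follow as well, because then $K_m=m+\dots+m^H\le Hm^H$. Brown's inequalities are quoted in \cite{pi} for continuous distribution functions, a hypothesis that fails when, for instance, the state and observation spaces are finite. The proof below does not need it.

\medskip\noindent
\textbf{Convergence.} For $N_b>1$ we have $K_m\le(mN_b)^H$. Hence all four bounds are at most a constant times $\Delta R\,H^2\sqrt{(H\ln(mN_b)+\ln(1/\delta))/N_b}$, multiplied once by $\alpha^{-1/2}$ or $\alpha^{-1}$.

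\section{Conclusions}
The guarantees for ICVaR policy evaluation and sparse sampling follow from concentration of sample means, one union bound and a deterministic induction. The risk level enters only through the sampling error at a single node, and its effect does not compound with depth. The size of the tree remains exponential in the horizon, as it is for risk-neutral sparse sampling.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorems~\ref{thm:eval} and~\ref{thm:ss}]
We first bound the sampling error at every node using Lemma~\ref{lem} below, and then add these errors up. Drop the superscripts $\pi$ and $*$, and let $p\triangleq\delta/K_m$. For the upper and the lower bounds respectively, take
\[
(\sigma,\varepsilon)=\Biggl(1,\ \Delta R\sqrt{\frac{3\ln(2/p)}{\alpha N_b}}\Biggr)
\qquad\text{and}\qquad
(\sigma,\varepsilon)=\Biggl(-1,\ \frac{\Delta R}{\alpha}\sqrt{\frac{\ln(1/p)}{2N_b}}\Biggr).
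\]

\textbf{(1) Sampling error.} For an action node $u$ at time $s<T$, with pair $(\bb,a)$ and sampled successors $\bb^i$, define
\[
\xi_u\triangleq\CVaR\bigl(V_{s+1}(\bb')\bigr)-\Ch\bigl(\{V_{s+1}(\bb^i)\}\bigr),\qquad\bb'\sim\tau(\cdot\mid\bb,a).
\]
The function $V_{s+1}$ is deterministic. It accumulates $T-s$ costs, so by \eqref{eq:Q} and (P2) its values lie in an interval of length $(T-s)\Delta R$. Given the pair at $u$, the $\bb^i$ are i.i.d.\ copies of $\bb'$. Lemma~\ref{lem}, applied conditionally on that pair, gives $P(\sigma\xi_u>(T-s)\varepsilon)\le p$. There are $K_m$ such nodes, so with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\sigma\xi_u\le(T-s)\varepsilon\qquad\text{for every action node $u$ at every time $s<T$.}
\end{equation}

\textbf{(2) Propagation.} Assume \eqref{eq:good}. Let $d_T\triangleq0$ and $d_s\triangleq\gamma(T-s)\varepsilon+\gamma d_{s+1}$, so that $d_t=\gamma S_t\varepsilon$. We claim that $\sigma(Q_s-\hat Q_s)\le d_s$ at every action node of time $s$. At time $T$ both sides vanish. Suppose the claim holds at time $s+1$. At each belief node of that time, $V_{s+1}$ and $\hat V_{s+1}$ are the minima of $Q_{s+1}$ and $\hat Q_{s+1}$ over the same $m$ actions, so (P3) gives $\sigma(V_{s+1}-\hat V_{s+1})\le d_{s+1}$. Subtracting \eqref{eq:Qhat} from \eqref{eq:Q} at an action node $u$ of time $s$, and using \eqref{eq:good} and (P3), we get
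\[
\sigma(Q_s-\hat Q_s)
=\gamma\sigma\xi_u+\gamma\sigma\Bigl(\Ch\bigl(\{V_{s+1}(\bb^i)\}\bigr)-\Ch\bigl(\{\hat V_{s+1}(\bb^i)\}\bigr)\Bigr)
\le\gamma(T-s)\varepsilon+\gamma d_{s+1}=d_s .
\]
This proves the claim. The case $s=t$ gives Theorem~\ref{thm:eval}, and taking the minimum over the root actions with (P3) gives Theorem~\ref{thm:ss}.
\end{proof}

\begin{lemma}[Deviation of the empirical CVaR]\label{lem}
Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ with values in an interval of length $L$, and let $\xi\triangleq\CVaR(Y)-\Ch(\{Y_i\})$. For every $p\in(0,1)$,
\[
P\Biggl(\xi>L\sqrt{\frac{3\ln(2/p)}{\alpha n}}\Biggr)\le p,
\qquad
P\Biggl(-\xi>\frac L\alpha\sqrt{\frac{\ln(1/p)}{2n}}\Biggr)\le p .
\]
\end{lemma}

\begin{proof}
By (P2) we have $|\xi|\le L$, which settles the case $L=0$. By (P1) we may then assume that the interval is $[0,1]$.

\textbf{(1) Reduction to sample means.} Choose a quantile $v\in[0,1]$ with $P(Y>v)\le\alpha\le P(Y\ge v)$. Put $q(y)=0$ for $y<v$ and $q(y)=1$ for $y>v$, and choose $q(v)\in[0,1]$ so that $\E[q(Y)]=\alpha$. For all real $y$ and $w$,
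\begin{equation}\label{eq:line}
\alpha w+(y-w)^+\ \ge\ g_w(y)\triangleq\alpha w+q(y)(y-w),\qquad\text{with equality if }w=v.
\end{equation}
The mean $\mu\triangleq\E[g_w(Y)]=\E[q(Y)Y]$ does not depend on $w$. Taking expectations in \eqref{eq:line} therefore shows that $\alpha\,\CVaR(Y)=\mu$.

Now average \eqref{eq:line} over the sample, and write $G_w\triangleq\frac1n\sum_ig_w(Y_i)$. By (P2), the minimum of the averaged left side over $w\in[0,1]$ is $\alpha\,\Ch(\{Y_i\})$. Since $G_w$ is affine in $w$, and equality holds at $w=v$,
\begin{equation}\label{eq:sandwich}
\min\{G_0,G_1\}\ \le\ \alpha\,\Ch(\{Y_i\})\ \le\ G_v .
\end{equation}
Each of $G_0$, $G_1$ and $G_v$ is an i.i.d.\ average with mean $\mu$.

\textbf{(2) Concentration.} For fixed $w\in[0,1]$, the variable $q(Y)(Y-w)$ lies in $[-w,1-w]$ and its square is at most $q(Y)$. Hence $g_w(Y)$ lies in an interval of length $1$ and has variance at most $\alpha$. By \eqref{eq:sandwich} and Theorem~\ref{thm:hb}, for $0<\eta\le1$,
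\begin{align*}
P(\xi>\eta)&\le P(\mu-G_0>\alpha\eta)+P(\mu-G_1>\alpha\eta)
\le2\exp\Bigl(-\frac{n\alpha\eta^2}{2+2\eta/3}\Bigr)\le2e^{-n\alpha\eta^2/3},\\
P(-\xi>\eta)&\le P(G_v-\mu>\alpha\eta)\le e^{-2n\alpha^2\eta^2}.
\end{align*}
The final bound in each line also holds for $\eta>1$, because $|\xi|\le1$. Setting each equal to $p$ and solving for $\eta$ proves the lemma.
\end{proof}

\begin{theorem}[Hoeffding and Bernstein; see {\cite[Chapter~2]{blm}}]\label{thm:hb}
Let $G$ be the average of $n$ i.i.d.\ random variables with mean $\mu$, variance at most $\nu$, and values in an interval of length $1$. For every $x>0$, each of $P(G-\mu>x)$ and $P(\mu-G>x)$ is at most
\[
\min\Bigl\{\exp(-2nx^2),\ \exp\Bigl(-\frac{nx^2}{2\nu+2x/3}\Bigr)\Bigr\}.
\]
\end{theorem}

\end{document}
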